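# Marginalization Is Not Enough: A Sharp Curvature Threshold on the Prior for Sparse-Regression VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf (2023) studied a variational autoencoder (VAE) whose decoder rescales the columns of a fixed full-spark dictionary in $\mathbb R^d$. At small decoder variance it has no bad local minima, provided the data use $r<d$ columns with widely separated coefficient norms. We ask how far this guarantee survives when the Gaussian prior is replaced by a product of even log-concave densities proportional to $e^{-V}$.

If $1\le V''\le L$, we prove that it survives whenever $L^2\le d-r+1$. For every larger $L$ we construct such a prior for which it fails on every overcomplete full-spark dictionary, however strong the separation. The whole range $r<d$ is therefore preserved over this class exactly up to $L=\sqrt2$. The guarantee also fails at $r=1$ for the Laplace and logistic priors on every such dictionary, and for $V=|z|^\alpha$ with $\alpha>2$ on an open set of dictionaries. All results hold both for the full-covariance Gaussian encoder and for the exact posterior. The counterexamples use data whose features are active on a small fraction of the samples.

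## 1. Introduction

A VAE (Kingma & Welling, 2014) is trained by minimizing

$$\mathcal L=\frac1n\sum_{i=1}^n\Big\{\mathbb E_{q(z|x_i)}[-\log p(x_i|z)]+\mathbb{KL}[q(z|x_i)\,\|\,p(z)]\Big\}.\tag{1}$$

Wipf (2023) exhibited a sparse regression problem on which every local minimum of (1) is optimally sparse, although deterministic autoencoders with separable penalties can be trapped. His explanation is that averaging over $q(z|x)$ fills in the bad minima. In support, he showed that the guarantee is lost when the encoder covariance is made diagonal.

The proof also uses the Gaussian prior, which reduces (1) to a trace plus a log-determinant. This leaves open whether the smoothing comes from marginalization as such. One might expect any log-concave prior to work, since inference remains a convex problem. One might even expect a sparsity-promoting prior to help.

Both expectations are false, but the phenomenon is not confined to the Gaussian. For overcomplete full-spark dictionaries, separated coefficients and small decoder variance, our contributions are as follows.

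- We extend the guarantee to all even priors with $1\le V''\le L$ and $L^2\le d-r+1$. The constants are uniform in the sample size, and the recovery error is $O(\sqrt\gamma)$ at decoder variance $\gamma$.
- We show that this threshold is exact. Above it, a single prior produces at least $\binom{\kappa-r}{d-r+1}$ bad minima on every dictionary with $\kappa$ columns, for suitable data.
- We show that heavier and lighter tails can each destroy the guarantee at $r=1$, even under exact marginalization. Among the priors $e^{-|z|^\alpha}$ with $\alpha\ge1$, only the Gaussian works for all dictionaries.

## 2. Related Work

**Separated Coefficients:** With a Gaussian prior, the model reduces to sparse Bayesian learning (Tipping, 2001). Uniqueness of its minimum under scale separation is due to Wipf & Rao (2006) and Wipf et al. (2011) for one sample, and to Wipf (2023) for any number of samples. The latter is the closest result to ours. From its proof we borrow the idea of comparing the derivative under overall rescaling with the derivative along a true column.

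**Other Landscape Results:** Wipf & Rao (2007) treat orthogonal coefficient rows, and Xiao & Slock (2026) study stationary points for large random dictionaries. Lu et al. (2025) prove a smoothing result for a gated VAE. These works all use Gaussian conditional priors. Our Lemma A.1(b) is a non-Gaussian form of a trace identity that is standard for sparse Bayesian learning.

**Non-Gaussian Priors:** Giri & Rao (2016) learn the scales of power-exponential priors by marginal likelihood. With a flat hyperprior, theirs is our exact-encoder objective for $V=|z|^\alpha$. They give algorithms and empirical comparisons. Sparse priors have also been used in VAEs (Barello et al., 2018). We know of no earlier threshold on the prior for the absence of bad minima. For the Gaussian encoder we use the stationarity equations of Opper & Archambeau (2009) and the convexity observed by Challis & Barber (2013).

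## 3. Sparse Representations Under a General Prior

Let $\kappa>d\ge2$. A dictionary $\Phi\in\mathbb R^{d\times\kappa}$ with columns $\phi_j$ has *full spark* if any $d$ columns are independent. The data are $X=[x_1,\dots,x_n]=\Phi\widehat U$. Rows carry the inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and norm $\|\cdot\|$, extended to matrices by summing over rows. The ordinary Euclidean norm is $|\cdot|$.

Let $\pi_1\ge\dots\ge\pi_r>0$ be the nonzero row norms of $\widehat U$. We call $\widehat U$ *$\nu$-separated* if $\pi_{j+1}\le\nu\pi_j$ for all $j<r$.

The decoder and prior are

$$p(x|z)=\mathcal N(Az,\gamma I),\qquad A=\Phi\,\mathrm{diag}[w],\qquad p(z)=\prod_j Z^{-1}e^{-V(z_j)}.$$

Throughout, $V$ is even, convex, nonconstant and of at most polynomial growth, with $V(0)=0$. We write $V\in\mathcal V_L$ if $V'$ is Lipschitz and $1\le V''\le L$ almost everywhere. Since $w$ absorbs the scale of the prior, only the ratio of these bounds matters.

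We consider two encoder classes:

- The *Gaussian encoder* of Wipf (2023) is $q(z|x)=\mathcal N(W_zx,C)$ with $C\succ0$ unrestricted.
- The *exact encoder* ranges over all densities, so that minimizing (1) over it gives the negative log marginal likelihood.

In either case put $F_\gamma(w)=\min_q\mathcal L$. For the Gaussian encoder, $\mathcal L$ is strictly convex and coercive in $(W_zX,C^{1/2})$. The optimal pair is thus unique and continuous in $w$, so local minima of $\mathcal L$ correspond to local minima of $F_\gamma$. We count minima up to the signs of the $w_j$.

**Definition 3.1.** The triple $(V,\Phi,r)$ is *benign* if there is $\nu>0$ with the following property. For every $n$, every $\nu$-separated $\widehat U$ with $r$ nonzero rows, and all sufficiently small $\gamma$, each local minimum of $F_\gamma$ is supported exactly on those rows.

Wipf's theorem concerns $V=z^2/2$ and all $r<d$. We call a local minimum *bad* if it has at least $d$ nonzero weights.

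## 4. How Far the Guarantee Extends

Every statement below holds for both encoder classes. Proofs are in the appendices.

### 4.1. Priors of Bounded Curvature

Let $U$ be the recovered coefficient matrix, with columns $\mathrm{diag}[w]\,\mathbb E_{q(z|x_i)}z$.

**Theorem 1.** *Let $V\in\mathcal V_L$, let $\Phi$ have full spark, and suppose $1\le r<d$ and*
$$L^2\le d-r+1.$$
*There are $\nu,c_0,c_1>0$, depending only on $V,L,\Phi,r$, such that the following holds for every $n$, every $\nu$-separated $\widehat U$ with $r$ nonzero rows, and every $0<\gamma\le c_0\pi_r^2$:*

1. *$F_\gamma$ has exactly one local minimum, and it is global.*
2. *Its support is the row support of $\widehat U$.*
3. *It satisfies $\|U-\widehat U\|\le c_1\sqrt\gamma$.*

**Interpretation:** The proof is a counting argument. At a bad minimum, the true columns must account for about $d$ effective degrees of freedom. Each column that is already resolved accounts for at most one. Separation leaves at most one further column that matters, and it accounts for less than $L^2$ when $V$ is not $z^2/2$.

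### 4.2. The Threshold Is Exact

Write $X_n(x)=[x,0,\dots,0]$ for a data set in which one of $n$ samples is nonzero.

**Theorem 2.** *Let $1\le r<d$ and $L^2>d-r+1$. There is $V\in\mathcal V_L$ such that every full-spark $\Phi$ admits a $\nu_0>0$ with the following property. For every $x=\sum_{j\le r}a_j\phi_j$ with nonzero coefficients and $|a_{j+1}|\le\nu_0|a_j|$, there is an $n$ for which the data $X_n(x)$ give at least*
$$\binom{\kappa-r}{d-r+1}$$
*bad local minima, for all sufficiently small $\gamma$.*

Hence a sparsity level $r\ge1$ with $r<d$ is benign for all of $\mathcal V_L$ exactly when $r\le d+1-L^2$. Nothing is lost for $L\le\sqrt2$, and no level remains for $L>\sqrt d$.

The construction shows why $L$ enters squared. Activating a column injects noise into the many zero samples, and curvature near the origin multiplies that cost by $L$. It also helps to fit the rare large sample, and curvature further out divides that gain by $L$.

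### 4.3. Heavier and Lighter Tails

The prior in Theorem 2 is built to meet the threshold. Familiar priors also fail.

**Theorem 3.** *Suppose $V(z)/z^2\to0$ as $z\to\infty$ and $\liminf_{z\to0}V(z)/z^2>0$. For all $n\ge n_0(V,d)$ and every full-spark $\Phi$, the data $X_n(\phi_1)$ give at least $\binom{\kappa-1}{d}$ bad local minima, for all sufficiently small $\gamma$.*

This covers the Laplace, logistic and Huber priors. There is one bad minimum for every basis that omits the true column, so marginalization removes none of these incorrect basic solutions.

**Theorem 4.** *Suppose $V(z)/z^2\to\infty$ as $z\to\infty$. For every $d\ge2$ there are $n$, $\kappa$ and a nonempty open set of full-spark dictionaries on which the data $X_n(\phi_1)$ give a bad local minimum, for all sufficiently small $\gamma$.*

The mechanism here is different. A sum of many light-tailed latent variables is nearly Gaussian, and it explains a rare large sample more cheaply than the one correct variable can.

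**Corollary 5.** *Fix $d\ge2$ and let $V=|z|^\alpha$ with $\alpha\ge1$. Then $(V,\Phi,1)$ is benign for every full-spark $\Phi$ if and only if $\alpha=2$.*

### 4.4. Scope

All the bad minima we construct have bounded energy as $\gamma\to0$, while the global minimum tends to $-\infty$.

Like Wipf's theorem, Definition 3.1 is a worst case over the data. Our counterexamples do not show that these priors fail on typical data. The threshold is exact for the class $\mathcal V_L$, and particular priors above it may still be benign. We do not treat priors that are not log-concave.

## 5. Conclusion

In this model, marginalization removes bad minima only in cooperation with the prior. A curvature ratio of $L$ guarantees sparsity up to $\min\{d-1,\,d+1-L^2\}$, and in general no further. The boundary is the same for the exact posterior as for the Gaussian encoder, so it is not caused by the variational approximation.

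## References

Barello, G., Charles, A., and Pillow, J. Sparse-coding variational auto-encoders. *bioRxiv*, 2018.

Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 1976.

Challis, E. and Barber, D. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.

Giri, R. and Rao, B. Type I and Type II Bayesian methods for sparse signal recovery using scale mixtures. *IEEE Trans. Signal Processing*, 2016.

Kingma, D. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? arXiv:2506.04859, 2025.

McCann, R. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.

Opper, M. and Archambeau, C. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

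Tipping, M. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.

Wipf, D. Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *ICML*, 2023.

Wipf, D. and Rao, B. Comparing the effects of different weight distributions on finding sparse representations. *NIPS 18*, 2006.

Wipf, D. and Rao, B. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Processing*, 2007.

Wipf, D., Rao, B., and Nagarajan, S. Latent variable Bayesian models for promoting sparsity. *IEEE Trans. Information Theory*, 2011.

Xiao, F. and Slock, D. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

## A. Proof of Theorem 1

Relabel so that the rows $\widehat u_j$ have norms $\pi_j$ for $j\le r$. Implied constants depend only on $V,L,\Phi,r$. If $V=z^2/2$ we take $L=1$, and only the Gaussian encoder needs treatment because it is then exact. We write $\bar{\mathbb E}$ for the encoder expectation averaged over samples.

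### A.1. Optimality Conditions

Fix a local minimum. Let $m_j\in\mathbb R^n$ collect the encoder means of $z_j$, and put

$$u_j=w_jm_j,\quad \Lambda=\frac{X-\Phi U}{\gamma},\quad y_j=\phi_j^\top\Lambda,\quad h_j=\langle u_j,y_j\rangle,$$

$$\Sigma=\gamma I+AA^\top,\quad s_j=\phi_j^\top\Sigma^{-1}\phi_j,\quad g_j=w_j^2\phi_j^\top(\Sigma-w_j^2\phi_j\phi_j^\top)^{-1}\phi_j.$$

Then $w_j^2s_j=g_j/(1+g_j)$. Let $J$ index the $d-1$ largest $|w_j|$, and set

$$\theta^2=\gamma+\max_{j\notin J}w_j^2.$$

Full spark gives $\Sigma^{-1}=O(\theta^{-2})$. We will also use

$$\phi^\top M^{-1}\phi\ge(e^\top\phi)^2/e^\top Me\qquad(M\succ0).\tag{2}$$

**Lemma A.1.** *There is $K\ge1$, depending only on $V$ and $L$, with $K<L^2$ unless $K=L=1$, such that:*

*(a) $\|m_j\|\le1$, $\ |w_j|\,\|y_j\|\le\sqrt L$, and $w_j^2s_j/L\le h_j\le1$.*

*(b) $\sum_jh_j\ge d-L\gamma\,\mathrm{tr}\,\Sigma^{-1}$.*

*(c) $\|y_j\|^2\le Ks_j$. If $w_j\ne0$, then also $\|y_j\|^2\ge s_j/(2L^3)$.*

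*(d) $\Lambda=\mathcal PX$ for a symmetric operator $\mathcal P$ on $\mathcal H^d$, where the subspace $\mathcal H\subseteq\mathbb R^n$ contains every $\widehat u_j$. Moreover $\Sigma^{-1}\preceq\mathcal P\preceq L\Sigma^{-1}$, and $w_j^2\,\phi_j^\top\mathcal P\phi_k=O(1)$ in operator norm for all $j,k$.*

**Proof for the Gaussian encoder.** Let $\mathcal H$ be the row space of $X$. It contains each $\widehat u_j$, and the $m_j$ range freely over it. Let $\bar V(m,v)$ be the mean of $V$ under $\mathcal N(m,v)$. Then $2\partial_v\bar V=\partial_m^2\bar V\in[1,L]$ and $\partial_m\bar V(0,v)=0$. Up to a constant,

$$\mathcal L=\frac{\|X-\Phi U\|^2+\mathrm{tr}[ACA^\top]}{2\gamma}+\frac1n\sum_{i,j}\bar V(m_{ji},C_{jj})-\frac12\log\det C.$$

Put $\tau_j=\frac1n\sum_i\partial_m^2\bar V(m_{ji},C_{jj})$. Write $\partial_m\bar V(m_{ji},C_{jj})=t_{ji}m_{ji}$ with $t_{ji}\in[1,L]$. Let $T_j$ be the compression of $\mathrm{diag}[t_{j1},\dots,t_{jn}]$ to $\mathcal H$, so that $I\preceq T_j\preceq LI$. Stationarity in $C$, $m_j$ and $w_j$ gives

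$$C^{-1}=\mathrm{diag}[\tau]+\frac{A^\top A}\gamma,\qquad w_jy_j=T_jm_j,\qquad h_j=\frac{(A^\top AC)_{jj}}\gamma=1-\tau_jC_{jj}.$$

A Schur complement gives $1/C_{jj}=\tau_j+g_j'$ with $g_j\le g_j'\le Lg_j$. Thus $h_j=g_j'/(\tau_j+g_j')$. Also $h_j=\langle m_j,T_jm_j\rangle$, so

$$\max\{\|m_j\|^2,\ w_j^2\|y_j\|^2/L\}\le h_j\le w_j^2\|y_j\|^2.$$

This proves (a) and the lower bound in (c). Part (b) follows from $\sum_jh_j=\mathrm{tr}[ACA^\top]/\gamma$ and $C\succeq(LI+A^\top A/\gamma)^{-1}$.

For the upper bound in (c), first suppose $w_j\neq0$. Then

$$\frac{\|y_j\|^2}{s_j}\le Lh_j\frac{1+g_j}{g_j}\le L\,\frac{L+g_j'}{\tau_j+g_j'}\le L\big(1+(L-1)C_{jj}\big).$$

Gaussian integration by parts gives $\bar{\mathbb E}[z_jV'(z_j)]=h_j+\tau_jC_{jj}=1$. The function $zV'(z)$ is even and increasing in $|z|$, so centering a Gaussian can only reduce its expectation. Therefore $C_{jj}\le\sigma_0^2$, where $\sigma_0$ solves $\mathbb E_{\mathcal N(0,\sigma_0^2)}[zV'(z)]=1$. We have $\sigma_0<1$ unless $V=z^2/2$. Take $K=L(1+(L-1)\sigma_0^2)$.

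Now suppose $w_j=0$. Then $m_j=0$, $C_{jj}=1/\tau_j$, and $C_{jl}=0$ for $l\ne j$. For any $b$ with $b_j=0$, move to

$$w_j=\epsilon,\qquad m_j=\epsilon y_j/\tau_j,\qquad C\mapsto(I-\epsilon be_j^\top)C(I-\epsilon be_j^\top)^\top.$$

The determinant is unchanged, and $\mathcal L$ changes by

$$\frac{\epsilon^2}{2\tau_j}\Big[\frac{|\phi_j-Ab|^2}\gamma+\sum_l\tau_lb_l^2-\|y_j\|^2\Big]+o(\epsilon^2).$$

Taking $b=A^\top\Sigma^{-1}\phi_j$ gives $\|y_j\|^2\le Ls_j\le Ks_j$.

For (d), we have $u_j=w_j^2T_j^{-1}y_j$. Hence $X=\mathcal P^{-1}\Lambda$ with

$$\mathcal P^{-1}=\gamma I+\sum_jw_j^2\,\phi_j\phi_j^\top\otimes T_j^{-1},$$

which lies between $\Sigma/L$ and $\Sigma$. Multiply this identity on the right by $\mathcal P=O(\theta^{-2})$. The $\gamma$ term and the terms with $j\notin J$ are $O(1)$. The columns indexed by $J$ are independent, so each remaining term is also $O(1)$. Thus $w_j^2\phi_j^\top\mathcal P=O(1)$ for all $j$. ∎

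The last argument with $T_j=I$ shows that, for any $w$,

$$w_j^2\,\Sigma^{-1}\phi_j=O(1).\tag{3}$$

**Proof for the exact encoder.** Here $V\neq z^2/2$, so $L>1$. We use two standard inequalities for a density $e^{-H}$. If $\nabla^2H\succeq M\succ0$, then $\mathrm{Var}\,\psi\le\mathbb E[\nabla\psi^\top M^{-1}\nabla\psi]$ (Brascamp & Lieb, 1976). Also $\mathrm{Cov}\,z\succeq(\mathbb E\nabla^2H)^{-1}$ (Cramér–Rao). Thus

$$(LI+A^\top A/\gamma)^{-1}\preceq\mathrm{Cov}(z|x)\preceq(I+A^\top A/\gamma)^{-1}.$$

Let $f$ be the negative log marginal density of $x$. The columns of $\Lambda$ are $\nabla f(x_i)$, and $\nabla^2f=I/\gamma-A\,\mathrm{Cov}(z|x)A^\top/\gamma^2$. Therefore

$$\Sigma^{-1}\preceq\nabla^2f\preceq L\Sigma^{-1}.\tag{4}$$

Stationarity gives $h_j=(A^\top AC)_{jj}/\gamma$, where $C$ is now the average posterior covariance. So (b) follows as before.

If $w_j=0$, then $m_j=0$ and (a) is trivial. In that case $\partial^2_{w_j}F_\gamma$ is a positive multiple of $\frac1n\sum_i\phi_j^\top\nabla^2f(x_i)\phi_j-\|y_j\|^2$, which gives $\|y_j\|^2\le Ls_j$.

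Suppose $w_j\ne0$, and drop the index $j$. Given $x_i$, the variable $z=z_j$ has density proportional to $e^{-V-G}$. Applying (4) to the model without column $j$ gives $g\le G''\le Lg$. Integration by parts gives, for each sample,

$$wy_i=\mathbb EV'=-\mathbb EG',\qquad \mathrm{Cov}(z,V')+\mathrm{Cov}(z,G')=1.$$

Two nondecreasing functions of $z$ have nonnegative covariance. Hence

$$\frac g{L+g}\le\mathrm{Cov}(z,G')\le\frac{Lg}{1+Lg},\qquad \mathrm{Var}\,G'\le Lg\,\mathrm{Cov}(z,G'),\qquad \mathrm{Var}\,V'\ge\frac1{1+Lg}.\tag{5}$$

Stationarity in $w$ says $\bar{\mathbb E}[zG']=0$, or equivalently $\bar{\mathbb E}[zV']=1$. It follows that $\bar{\mathbb E}z^2\le1$ and $\bar{\mathbb E}V'^2\le L$, and that $h$ is the sample average of $\mathrm{Cov}(z,G')$. This proves (a).

For (c), introduce the Stein kernel of the prior,

$$\varsigma(z)=e^{V(z)}\int_{|z|}^\infty te^{-V(t)}dt.$$

It is continuous, and $1/L\le\varsigma<1$ because $t\le V'(t)\le Lt$, with $V'(t)>t$ for large $t$. Since $|z|\le2$ with average probability at least $3/4$, we get $\bar{\mathbb E}\varsigma\le1-c_V$ for some $c_V>0$. Integration by parts gives

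$$\mathbb Ez=-\mathbb E[\varsigma G'],\qquad \mathbb E[zG']=\mathbb E[\varsigma(G''-G'^2)].$$

Put $Y=w^2\|y\|^2$. We claim that

$$Y\le\min\Big\{L^2(1-c_V)g,\quad \frac{L^2g}{1+Lg}\Big(1+\frac{(L-1)g}4\Big),\quad L-\frac1{1+Lg}\Big\}.\tag{6}$$

The first bound follows from $Y\le L\bar{\mathbb E}[\varsigma G'^2]=L\bar{\mathbb E}[\varsigma G'']$. For the second, put $a=\mathbb EG'$ and use $aG'\ge-(G'-a)^2/4$ to get

$$-\mathbb Ez\;\mathbb EG'=\frac{a^2}L+\mathbb E\big[(\varsigma-\tfrac1L)aG'\big]\ge\frac{a^2}L-\frac{1-1/L}4\mathrm{Var}\,G'.$$

Averaging gives $h\ge Y/L-(L-1)gh/4$, and (5) then yields the bound. The third follows from $\bar{\mathbb E}V'^2\le L$ and (5).

Now multiply the three bounds in (6) by $(1+g)/g$.

- The first tends to $L^2(1-c_V)$ as $g\to0$.
- The second is below $L^2$ for $0<g<3$.
- The third tends to $L$ as $g\to\infty$, and it is below $L^2$ for $g\ge2$. The latter claim is equivalent to $L(1+Lg)(1-(L-1)g)<1+g$, which follows from $L^2(3-2L)<1$.

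By continuity, their minimum has supremum below $L^2$ over $g>0$. Let $K$ be the larger of this supremum and $L$. This proves the upper bound in (c).

For the lower bound, $\|m\|^2\le\bar{\mathbb E}[\varsigma G'^2]\le Lg$. Together with $\|m\|\le1$, this gives $\|m\|^2\le2Lw^2s$. Now apply (a) and $h^2\le\|m\|^2Y$.

For (d), take $\mathcal H=\mathbb R^n$ and let $\mathcal P$ act on column $i$ by $\int_0^1\nabla^2f(tx_i)\,dt$. Since $f$ is even, $\Lambda=\mathcal PX$. By (4), it remains only to show $w_j^2\phi_j^\top\nabla^2f\,\phi_k=O(1)$ for $j\in J$ with $w_j\ne0$.

Let $H$ be the posterior potential and $b=A^\top\Sigma^{-1}\phi_k$. Up to a constant in $z$,

$$\phi_k^\top Az/\gamma=b^\top\nabla H-\sum_lb_l(V'(z_l)-z_l).$$

Differentiate $w_j\phi_j^\top\nabla f=\mathbb E[V'(z_j)|x]$ along $\phi_k$ and integrate by parts:

$$w_j\phi_j^\top\nabla^2f\,\phi_k=b_j\mathbb EV''(z_j)-\mathrm{Cov}\Big(V'(z_j),\sum_lb_l(V'(z_l)-z_l)\Big).$$

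By (3), $b_j=O(1/|w_j|)$. By Brascamp–Lieb, the covariance is at most $L^2|b|/\sqrt{1+g_j}$ in absolute value. Here $|b|^2\le s_k=O(\theta^{-2})$. Also $g_j=\Omega(w_j^2/\theta^2)$, by (2) with $e$ the component of $\phi_j$ orthogonal to the other columns in $J$. So the covariance is $O(1/|w_j|)$ as well. ∎

### A.2. Counting Degrees of Freedom

The hypotheses of Theorem 1 give $K<d-r+1$.

**Step 1: $\|U-\widehat U\|=O(\theta)$.** By (c), every $y_j$ is $O(1/\theta)$, and hence so is $\Lambda$. By (a), $\|u_j\|\le\theta$ for $j\notin J$. Thus

$$\Phi\widehat U-\Phi_JU_J=O(\theta).$$

Suppose some index in $\{1,\dots,r\}$ lies outside $J$, and let $k$ be the least. Projecting orthogonally to the columns in $J$ gives $\pi_k=O(\theta+\nu\pi_k)$. So $\pi_k=O(\theta)$ for small $\nu$. In all cases, the rows of $\widehat U$ outside $J$ are $O(\theta)$. Independence of the columns in $J$ finishes the step.

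**Step 2: $\theta^2=O(\gamma)$.** Put $\chi_j=\langle\widehat u_j,y_j\rangle$. Expanding $\langle X,\Lambda\rangle$ in two ways and using (b),

$$\sum_{j\le r}\chi_j=\gamma\|\Lambda\|^2+\sum_jh_j\ge d-O(\gamma/\theta^2).\tag{7}$$

Let $\delta=\nu^{1/3}$. If $\pi_j\le\delta\theta$, then $\chi_j=O(\delta)$. If $\pi_j>\theta/\delta$, then Step 1 and (a) give $|w_j|\ge\pi_j/2$ and $y_j=O(1/\pi_j)$. In that case $\chi_j=h_j+O(\delta)\le1+O(\delta)$.

Separation leaves at most one index $k$ between these ranges. By (d),

$$\chi_k=\sum_{j\le r}\langle\phi_k\widehat u_k,\mathcal P\phi_j\widehat u_j\rangle.$$

A term with $j<k$ is $O(\pi_k\pi_j/w_j^2)=O(\nu)$. A term with $j>k$ is $O(\nu\pi_k^2/\theta^2)=O(\delta)$. The term $j=k$ is at least $\pi_k^2s_k$, which is at least $\chi_k^2/K$ by (c). Thus $\chi_k\ge\chi_k^2/K-O(\delta)$, and so $\chi_k\le K+O(\delta)$.

The left side of (7) is therefore at most $r-1+K+O(\delta)$. For small $\nu$ this is below $d$ by a fixed margin, which forces $\theta^2=O(\gamma)$. With Step 1, this proves conclusion 3.

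### A.3. Exact Support and Uniqueness

**Step 3: the support.** For small $c_0$ we have $|w_j|\ge\pi_j/2$ for all $j\le r$. The identity in (7) gives

$$\gamma\|\Lambda\|^2+\sum_{j>r}h_j=\sum_{j\le r}\langle\widehat u_j-u_j,y_j\rangle=O(\sqrt\gamma/\pi_r).\tag{8}$$

Suppose some weight with $j>r$ is nonzero, and choose the largest in magnitude. Apply (2) with $e$ the component of $\phi_j$ orthogonal to $\phi_1,\dots,\phi_r$. This gives $(\gamma+w_j^2)s_j=\Omega(1)$. By the lower bounds in (a) and (c), the left side of (8) is then $\Omega(1)$. This is impossible for small $c_0$, proving conclusion 2.

**Step 4: uniqueness.** Suppose there are two distinct local minima with nonnegative weights. By Step 3, the coordinates $j>r$ contribute a constant and can be dropped. Change variables to

$$\beta_j=\pi_j/w_j\in(0,2],\qquad z_j=\beta_j(\widehat u_{ji}+\sqrt\gamma\,\xi_j)/\pi_j.$$

Up to a constant independent of $\gamma$, the energy becomes

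$$\frac{d-r}2\log\gamma+\bar{\mathbb E}\Big[\tfrac12|\Phi_{1:r}\xi|^2+\sum_{j\le r}V(z_j)\Big]-\sum_{j\le r}\log\beta_j+\bar{\mathbb E}\log q(\xi|x_i).$$

At both minima $\bar{\mathbb E}|\xi|^2=O(1)$, by conclusion 3 and $\mathrm{Cov}(z|x_i)\preceq(I+A^\top A/\gamma)^{-1}$.

For each sample, couple the two laws of $\xi$ by quadratic optimal transport, and interpolate $(\beta,\xi)$ linearly. Negative entropy is convex along such a path (McCann, 1997). For Gaussian encoders the transport maps are affine with a common linear part, so the path stays in the class.

Since $V''\ge0$ and $|V'(z)|\le L|z|$, the other terms have second derivative at least

$$\bar{\mathbb E}|\Phi_{1:r}\dot\xi|^2+\tfrac14|\dot\beta|^2-O(\sqrt\gamma/\pi_r)\,|\dot\beta|\,(\bar{\mathbb E}|\dot\xi|^2)^{1/2}.$$

This is positive for small $c_0$. The energy is therefore strictly convex along the path, and its endpoints cannot both be local minima.

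Finally, $V\ge z^2/2$ gives $F_\gamma\ge\frac12\log\det\Sigma-\text{const}$. So $F_\gamma$ is coercive and a global minimum exists. ∎

## B. Tools for the Counterexamples

### B.1. The Limit of Zero Variance

Take data $X_n(x)$ with $x\neq0$. Let $B$ index an invertible block $A_B$, and let $N$ be its complement. Replace $z_B$ by $e=(x_i-Az)/\sqrt\gamma$. Then

$$\mathcal L=\log|\det A_B|+d\log Z+\bar{\mathbb E}\sum_{l\in B}V(z_l)+\frac1n\sum_i\mathbb{KL}\big[q_i(e,z_N)\,\|\,\mathcal N(0,I)\otimes p\big],\tag{9}$$

where $z_B=A_B^{-1}(x_i-A_Nz_N-\sqrt\gamma e)$.

The minimum of (9) over encoders is jointly continuous in $(A,x,\gamma)$, including at $\gamma=0$. For the exact encoder, the last two terms minimize to the sample average of $-\log\mathbb E_{\mathcal N\otimes p}\exp(-\sum_BV(z_l))$, and dominated convergence applies. For the Gaussian encoder, the $q_i$ share a covariance, $q_1$ has a free mean, and the other means vanish. The KL term is coercive in these parameters and independent of $(A,x,\gamma)$, while the $V$ term is continuous and nonnegative.

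This defines $F_0$ whenever $A$ has full row rank. At $\gamma=0$ the variable $e$ can be dropped.

Call a compact set of such weights a *trap* if $F_0$ is smaller at some interior point than everywhere on the boundary. By continuity, a trap contains a local minimum of $F_\gamma$ for all small $\gamma$, and this persists under small changes of $\Phi$ and $x$.

### B.2. One-Dimensional Quantities

Work with univariate Gaussians or with all univariate densities, according to the encoder class. Let $q_0$ minimize $\mathbb{KL}[q\|p]$, with value $\Delta$ and variance $\sigma^2$. Define

$$\mathcal I(m)=\inf\{\mathbb{KL}[q\|p]:\mathbb E_qz=m\}-\Delta.$$

Its convex conjugate satisfies

$$\mathcal I^*(u)\le\Delta+\log\mathbb E_pe^{uz},\qquad \mathcal I^*(u)\le c_2u^2\ \text{ for small }|u|,\tag{10}$$

with $c_2$ depending only on $V$. The first inequality is the Gibbs variational principle. For the exact class, $\Delta=0$ and the second follows from the first.

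For the Gaussian class, $\bar V(m,\varrho^2)-\log\varrho$ is convex and coercive in $(m,\varrho)$. Its Hessian at the minimum $(0,\sigma)$ is positive definite. Hence $\mathcal I$ is convex and bounded below by a positive multiple of $m^2$ near zero, which gives the second inequality.

### B.3. The Energy Near a Basic Solution

Let $\zeta>0$ minimize $V(\zeta)/n-\log\zeta$, so that $\lambda=n/\zeta$ is a subgradient of $V$ at $\zeta$. Suppose $v=\Phi_B^{-1}x$ has no zero entry. Parametrize the weights by

$$w_l=\frac{v_l}{\zeta\beta_l}\ \ (l\in B),\qquad w_j=\frac{t_j}\zeta\ \ (j\in N),\qquad R=\mathrm{diag}[\beta/v]\,\Phi_B^{-1}\Phi_N\,\mathrm{diag}[t].$$

At $\gamma=0$, we have $z_B=\zeta\beta-Rz_N$ for the first sample and $z_B=-Rz_N$ for the others. Let $R_j$ denote the columns of $R$.

**Lemma B.1.** *Let $0<b<\sigma^2\liminf_{z\to0}2V(z)/z^2$. There is $\eta>0$, independent of $n$, such that whenever $\|R\|_F\le\eta$,*

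$$F_0(\beta,t)-F_0(\mathbf 1,0)\ge\sum_{l\in B}(\beta_l-1-\log\beta_l)+\sum_{j\in N}\Big[\frac{n-1}n\cdot\frac b2|R_j|^2-\frac1n\mathcal I^*(\lambda\,\mathbf 1^\top R_j)\Big].$$

**Proof.** At $t=0$, every sample has optimal encoder $q_0^{\otimes N}$. For a lower bound elsewhere, we let each sample choose its encoder separately.

For the first sample, use

$$V(z)\ge V(\zeta)+\lambda(z-\zeta),\qquad \mathbb{KL}[q\|p]\ge\sum_{j\in N}\big(\Delta+\mathcal I(\mathbb Ez_j)\big).$$

Minimizing over the means and adding the log-determinant gives the first sum and the $\mathcal I^*$ terms.

Each other sample contributes at least

$$\mathcal B(R)=\inf_q\Big\{\mathbb E_q\sum_lV((Rz)_l)+\mathbb{KL}[q\|p]-|N|\Delta\Big\}.$$

Take a sequence $R\to0$ with $R/\|R\|_F\to R_*$, and encoders optimal to within $o(\|R\|_F^2)$. Testing with $q_0^{\otimes N}$ shows that $\mathcal B(R)\to0$, so their KL terms tend to $|N|\Delta$. They therefore converge weakly to $q_0^{\otimes N}$. This follows from Pinsker's inequality in the exact case, and from coercivity and uniqueness in the Gaussian case.

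Drop the nonnegative KL excess. Skorokhod's representation and Fatou's lemma give $\liminf\mathcal B(R)/\|R\|_F^2>b/2$. By compactness of the set of directions $R_*$, we have $\mathcal B(R)\ge\frac b2\|R\|_F^2$ near zero. ∎

We apply the lemma on boxes $\beta\in[\frac12,2]^d$, $|t_j|\le\eta'$. For small $\eta'$, the boxes of different bases are disjoint even after identifying signs. Every point in them has at least $d$ nonzero weights.

## C. Proof of Theorem 2

Put $D=d-r+1$. For $\epsilon\in(0,1)$ let $\rho_k=(k!)^2/\epsilon$. Define $V\in\mathcal V_L$ by

$$V''(z)=\begin{cases}L,&|z|\in[0,\epsilon]\cup\bigcup_{k\ge2}[\rho_k/k,\ \rho_k],\\ 1,&\text{otherwise.}\end{cases}$$

As $\epsilon\to0$, we have $V'(z)\to z$ locally uniformly. Dominated convergence gives $\sigma^2\to1$ for both encoder classes. Fix $\epsilon$, and then $b$, such that

$$(1+L\epsilon)D/L<b<L\sigma^2.$$

This is possible because $L^2>D$, and Lemma B.1 applies with this $b$.

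There are $\binom{\kappa-r}{D}$ bases $B$ that contain $1,\dots,r-1$ and omit $r$. For each of them,

$$v=\sum_{l<r}a_le_l+a_r\Phi_B^{-1}\phi_r.$$

By full spark, $\Phi_B^{-1}\Phi_N$ has no zero entry. For small $\nu_0$, neither does $v$. On the box, the entries of $R_j$ in rows $l<r$ are $O(\nu_0)|R_j|$. Cauchy–Schwarz on the other $D$ rows gives

$$(\mathbf 1^\top R_j)^2\le(D+O(\nu_0))|R_j|^2.\tag{11}$$

Next choose $n=\lceil\zeta_0V'(\zeta_0)\rceil$ with $\zeta_0=\rho_k/\epsilon$. Since $\zeta V'(\zeta)=n$, for large $k$ we have $\zeta_0\le\zeta\le2\zeta_0<\rho_{k+1}/(k+1)$. Therefore

$$\lambda=V'(\zeta)\le\zeta+L\rho_k\le(1+L\epsilon)\zeta,\qquad \lambda\le2L\rho_k/\epsilon.$$

On $[0,\rho_k]$ we have $V'(z)\ge L(z-\rho_k/k)$. Inverting and integrating,

$$V^*(u)\le\frac{u^2}{2L}+\frac{|u|\rho_k}k\qquad(|u|\le\rho_k/2).$$

Strong convexity and (10) give $\mathcal I^*\le V^*+O(1)$. As $n=\lambda\zeta$, it follows that

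$$\frac1n\mathcal I^*(\lambda\xi)\le\frac{1+L\epsilon}{2L}\,\xi^2+o(1)\qquad(k\to\infty),\tag{12}$$

uniformly for $|\xi|\le\epsilon/(4L)$.

Choose $\nu_0$ so that $(1+L\epsilon)(D+O(\nu_0))/L<b$. Choose $\eta'$, independently of $k$, so that Lemma B.1 and (12) apply throughout each box. With (11), they give

$$F_0(\beta,t)-F_0(\mathbf 1,0)\ge\sum_l(\beta_l-1-\log\beta_l)+c\|R\|_F^2-o(1)$$

for some $c>0$. On the boundary of the box, the first two terms together have a positive lower bound independent of $k$. So for one sufficiently large $k$, all the boxes are traps. ∎

## D. Proof of Theorem 3

Fix $b$ as in Lemma B.1. Convexity gives $n=\lambda\zeta\le V(2\zeta)$. Hence, as $n\to\infty$, we have $\zeta\to\infty$ and

$$\lambda^2/n=\lambda/\zeta\le V(2\zeta)/\zeta^2\to0.$$

Take $n\ge2$ large enough that $c_2d\lambda^2/n\le b/8$. This condition involves only $V$ and $d$.

For any basis $B$ omitting column 1, the vector $\Phi_B^{-1}\phi_1$ has no zero entry. Use (10) and $(\mathbf 1^\top R_j)^2\le d|R_j|^2$ in Lemma B.1. For small $\eta'$ this gives

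$$F_0(\beta,t)-F_0(\mathbf 1,0)\ge\sum_l(\beta_l-1-\log\beta_l)+\frac b8\|R\|_F^2.$$

All $\binom{\kappa-1}d$ boxes are therefore traps. ∎

## E. Proof of Theorem 4

Start with the dictionary whose first column is $\mathbf 1$, followed by $k$ copies of each coordinate vector $e_l$. Thus $\kappa=1+dk$. Rescaling the data only rescales $w$ and $\sqrt\gamma$, so take $x=\sqrt n\,\mathbf 1$. Traps persist under perturbation, and full-spark dictionaries are open and dense. It therefore suffices to find a trap for this dictionary.

Let $\omega_l$ be the Euclidean norm of the weights on the copies of $e_l$, and let $\omega=\min_l\omega_l$. Define

$$Q_M=\{w:\ |w_1|\le M,\ \ 1/M\le\omega_l\le M\text{ for all }l\}.$$

Every point of $Q_M$ has at least $d$ nonzero weights. Let $w^\circ$ have first entry zero and all other entries $k^{-1/2}$.

We will find $c,c'>0$, depending only on $V$ and $d$, such that

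$$F_0(w)-\kappa\Delta\ge\tfrac12\log\det AA^\top+c/\omega^2-c'\quad\text{on }Q_M,\text{ for }n\ge n_0(M)\text{ and all }k,\tag{13}$$

$$F_0(w^\circ)-\kappa\Delta\le c'\quad\text{for }k\ge k_0(n).\tag{14}$$

These bounds suffice. Indeed,

$$\tfrac12\log\det AA^\top\ge(d-1)\log\omega+\log\max\{|w_1|,\omega_1,\dots,\omega_d\},$$

so the minimum of the right side of (13) over $\partial Q_M$ tends to infinity with $M$. Choosing $M$, then $n$, then $k$ makes $Q_M$ a trap.

Below, $l$ is an index with $\omega_l=\omega$, and implied constants depend only on $V$ and $d$.

**Exact encoder.** Let $p_A$ be the density of $Az$ under the prior, so that

$$F_0=-\tfrac1n\log p_A(x)-\tfrac{n-1}n\log p_A(0).$$

An isotropic log-concave density on $\mathbb R^d$ is bounded above everywhere, and bounded below on the ball of radius $1/9$, by positive constants depending only on $d$ (Lovász & Vempala, 2007, Theorem 5.14). By log-concavity, on the ball of radius $1/18$ about $y/2$ it is at least a constant times the square root of its value at $y$. Half of this ball lies in any half-space whose boundary contains $y/2$. Applying these facts after whitening $Az$ gives

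$$p_A(0)=O\big((\det AA^\top)^{-1/2}\big),\qquad p_A(x)=O\big((\det AA^\top)^{-1/2}\big)\,\Pr\big[(Az)_l\ge\sqrt n/2\big]^2.$$

The prior is symmetric and sub-Gaussian, so for some $c>0$ the probability is at most

$$\Pr\big[|z_1|\ge\sqrt n/(4M)\big]+e^{-cn/\omega^2}.$$

Since $V(z)/z^2\to\infty$, the first term is at most $e^{-cnM^2}\le e^{-cn/\omega^2}$ for large $n$. This proves (13).

At $w^\circ$, the coordinates of $Az$ are independent normalized sums of $k$ prior variables. The local central limit theorem for bounded densities gives

$$F_0(w^\circ)\to\frac d2\log(2\pi\sigma^2)+\frac d{2\sigma^2}\qquad(k\to\infty),$$

which proves (14).

**Gaussian encoder.** At $\gamma=0$, the mean $m$ of the first sample satisfies $Am=x$, and the covariance $C$ of $z$ has range $\ker A$. Let $\Pi$ be the orthogonal projector onto the row space of $A$. We have

$$\det(C+\Pi)=\det C_{NN}\,\det(AA^\top)/(\det A_B)^2.$$

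So (9) becomes

$$\tfrac12\log\det AA^\top+\kappa\log Z-\tfrac{\kappa-d}2\log(2\pi e)+\sum_j\bar{\mathbb E}V(z_j)-\tfrac12\log\det(C+\Pi).\tag{15}$$

Put $\psi=\min\{\mathcal I,1+V\}$. For a small enough fixed $v_0>0$, and all $v,\varrho\ge0$ with $v+\varrho>0$,

$$\bar V(m,v)+\log Z-\tfrac12\log\big(2\pi e(v+\varrho)\big)\ge\Delta+\psi(m)-\frac\varrho{2v_0}.\tag{16}$$

For $v\ge v_0$, this follows from the definition of $\mathcal I$ and $\log(v+\varrho)\le\log v+\varrho/v_0$. For $v<v_0$, use $\bar V(m,v)\ge V(m)$ and $\log(v+\varrho)\le\log v_0+\varrho/v_0$.

Since $\bar V(m,v)\ge\frac12V(m)+\frac12\bar V(0,v)$, we have $\mathcal I\ge V/2-O(1)$. Together with Section B.2, this shows that $\psi(m)/m^2$ is bounded below by a positive constant and tends to infinity with $|m|$.

Apply Hadamard's inequality to $C+\Pi$, and then (16) with $\varrho=\Pi_{jj}$. As $\mathrm{tr}\,\Pi=d$, expression (15) is at least

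$$\kappa\Delta+\tfrac12\log\det AA^\top+\frac1n\sum_j\psi(m_j)-O(1).$$

The equation $(Am)_l=\sqrt n$ leaves two cases. Either $|m_1|\ge\sqrt n/(2M)$, in which case $\psi(m_1)/n\ge M^2\ge\omega^{-2}$ for large $n$. Or the means on the copies of $e_l$ have squared norm at least $n/(4\omega^2)$. Both cases give (13).

For (14), take $k\ge n$ and $C=\sigma^2(I-\Pi)$, with $m_1=0$ and all other $m_j=\sqrt{n/k}$. Then $AA^\top=I$ and $\det(C+\Pi)=\sigma^{2(\kappa-d)}$. For $|m|\le1$ we have $\bar V(m,C_{jj})\le\bar V(0,\sigma^2)+O(m^2)$. Substituting in (15) gives $F_0(w^\circ)\le\kappa\Delta+O(1)$. ∎

## F. Proof of Corollary 5

For $\alpha=2$, rescale the prior and apply Theorem 1 with $L=1$. Theorem 3 covers $1\le\alpha<2$, and Theorem 4 covers $\alpha>2$. In both of these the data have a single nonzero coefficient row, so they are $\nu$-separated for every $\nu$. ∎
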